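# Optimal Estimation of Latent Correlations for Arbitrary Mixed Data, Uniformly over the Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph estimation in latent Gaussian copula models rests on entrywise bounds for the latent correlation matrix. For general mixed data, Göbler, Miloschewski, Drton and Mukherjee obtained a bound of order $n^{-1/4}$, up to logarithms. Bounds of order $n^{-1/2}$ are known for other estimators under restrictions on the marginal distributions. We construct one rank-based estimator, without tuning parameters, that needs no such restriction. If the correlations are bounded away from $\pm1$, it estimates all of them with squared Hellinger error of order $\log(d)/n$, with a constant that does not depend on the margins. Rare categories, infinitely many levels and zero inflation are all covered. A matching lower bound holds for every pair of margins and every correlation, even when the margins are known. The proof shows that a single two-by-two table always retains a constant fraction of the information in a pair of variables.

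## 1. Introduction

Many data sets combine continuous measurements with binary indicators, ordinal scores and counts. The latent Gaussian copula model describes such data as monotone functions of a Gaussian vector, whose precision matrix defines an undirected graph. The usual way to learn this graph is to estimate the latent correlations pair by pair and pass them to a sparse precision matrix routine. The guarantees of the procedure then depend on the entrywise error of the first step.

Göbler et al. [9] carry out this step for general mixed data with polychoric and polyserial correlations. For $n$ observations of $d$ variables, their Theorem 3.3 bounds the error for discrete–continuous pairs at the order $n^{-1/4}\sqrt{\log d}\,\log n$, with a failure probability that decays logarithmically. Their Theorem 3.2 gives the order $\sqrt{\log d\,\log n/n}$ for discrete pairs, under conditions on the critical points of the likelihood. Both results assume correlations bounded away from $\pm1$, finitely many levels and bounded latent thresholds.

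Three other lines of work reach the rate $\sqrt{\log d/n}$. The first treats continuous data by rank correlations [12] or normal scores [21]. The second inverts Kendall's tau for binary [7], ordinal [8, 16] and zero-inflated [20] variables, with guarantees that require bounded thresholds. The third uses likelihoods or moments of discrete data. Here Lee and Gu [10, Proposition 3] analyze the polychoric estimator for boundedly many thresholds that are bounded and separated, and Düker et al. [6] treat counts with parametric margins.

For non-continuous data, the constants in these bounds depend on the margins, and the bounds do not identify the best possible dependence. This matters when categories are rare. In the UK Biobank example of [9], 665 of 712 variables are binary, many record rare conditions, and those with a minority share below 1% are excluded.

We determine the optimal accuracy for all margins. Our contributions are the following.

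- We give a formula, sharp up to constants, for the Hellinger distance between two latent correlations under arbitrary margins (Theorem 3.1).
- We construct an estimator with squared Hellinger error of order $\log(d)/n$, uniformly over the margins (Theorem 3.4). Of the assumptions in [9], only the bound on the correlations remains. For a binary variable of prevalence $p\le 1/2$ and a continuous one, the error is of order $\sqrt{\log d/(np\log(1/p))}$ as soon as $np\gtrsim\log d$.
- We prove a matching lower bound for every pair of margins and every correlation (Theorem 3.6).
- We show that the existing discrete–continuous estimators do not attain this accuracy. The exponent $1/4$ is exact for the estimator of [9], and the estimator of [7] loses a power of $1/p$ (Proposition 4.1).

Several ingredients come from earlier work. Estimation from a two-by-two table goes back to Pearson [13], and binarization is used in [7, 8]. Minimum Hellinger distance estimation is due to Beran [1]; see [19] for minimum divergence estimation of polychoric correlations. Theorem 3.1 is a reverse data processing inequality in the sense of Pensia et al. [14]. They show that for general distributions, binary quantization loses at most a logarithmic factor and that this loss can occur. Compton and Li [3] apply their inequality to minimum distance estimation. In our model, no logarithm is lost. Our notion of optimality follows Donoho and Liu [5].

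Section 2 introduces the model. Section 3 presents the estimator and its guarantees, Section 4 compares it with existing estimators, and Section 5 concludes. Proofs are in the Supplementary Materials.

## 2. Background and model set-up

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Let $\phi_r$ be the standard bivariate normal density with correlation $r$.

**Definition 2.1 (Latent Gaussian copula model with arbitrary margins).** Let $F_1,\dots,F_d$, $d\ge2$, be non-degenerate distribution functions, and let $\mathbf Z\sim N(0,\Sigma^*)$ for a correlation matrix $\Sigma^*$. The observed vector has coordinates
$$X_j=F_j^{-1}(\Phi(Z_j)),\qquad F_j^{-1}(q)=\inf\{x:F_j(x)\ge q\}.$$

This contains the model of [9]. We observe $n\ge4$ independent copies of $\mathbf X$, and the $F_j$ are unknown.

A value $x$ defines two *splits* of $X_j$ into a lower and an upper class. The lower class is $\{X_j\le x\}$ for one split and $\{X_j<x\}$ for the other. The *threshold* of a split is $a=\Phi^{-1}(P(\text{lower class}))\in[-\infty,\infty]$. The lower class contains $\{Z_j<a\}$ and is contained in $\{Z_j\le a\}$.

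Let $\Gamma_j$ be the set of finite thresholds. It is nonempty and closed, and it equals $\mathbb R$ if $X_j$ is continuous. The two splits at $F_j^{-1}(\Phi(u))$ have thresholds $u^-\le u\le u^+$, and no threshold lies strictly between these two. This gives the following property.

> **(F)** For any $u\in\mathbb R$ and $a\in\Gamma_j$, one of the two splits at $F_j^{-1}(\Phi(u))$ has its threshold between $u$ and $a$, endpoints included.

The *balance* $p_j=\bar\Phi(\min_{a\in\Gamma_j}|a|)$ is the largest probability that the smaller class of a split can have. It is $1/2$ for a continuous variable and the minority share for a binary one.

A split of $X_j$ and a split of $X_k$ form a *table*. We write $\pi_r(a,b)$ for its four cell probabilities when the thresholds are $a,b$ and the latent correlation is $r$.

Let $h(P,Q)=\{\int(\sqrt{dP}-\sqrt{dQ})^2\}^{1/2}$ be the Hellinger distance. We write $H_{jk}(r,s)$ for the Hellinger distance between the laws of $(X_j,X_k)$ with margins $F_j,F_k$ and latent correlations $r$ and $s$.

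For $\delta\in(0,1)$, put $\Theta_\delta=[-1+\delta,1-\delta]$, and let $[r]_\delta$ be the point of $\Theta_\delta$ nearest to $r$. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ **depend only on $\delta$**.

## 3. Estimation from two-by-two tables

Göbler et al. distinguish continuous pairs (*Case I*), discrete–continuous pairs (*Case II*) and discrete pairs (*Case III*). We use one construction for all three, which also covers variables that are partly discrete and partly continuous.

### 3.1. Information in a pair of variables

Define
$$J_r(a,b)=\phi_r(a,b)\,(1+|a-rb|)\,(1+|b-ra|).$$

**Theorem 3.1.** *For all margins and all $\rho<\rho'$ in $\Theta_\delta$,*
$$H_{jk}(\rho,\rho')\asymp\sup_{a\in\Gamma_j,\,b\in\Gamma_k}h\big(\pi_\rho(a,b),\pi_{\rho'}(a,b)\big)\asymp\sup_{a\in\Gamma_j,\,b\in\Gamma_k}\int_\rho^{\rho'}\sqrt{J_r(a,b)}\,dr .$$

The quantity $\mathcal I_{jk}(\rho)=\sup_{a\in\Gamma_j,b\in\Gamma_k}J_\rho(a,b)$ therefore plays the role of the Fisher information.

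**Corollary 3.2.** *Let $\rho,r\in\Theta_\delta$.*

*(a) If $p_j,p_k\ge p_0>0$, then $H_{jk}(\rho,r)\ge c(\delta,p_0)|r-\rho|$.*

*(b) If $X_k$ is continuous, then $H^2_{jk}(\rho,r)\asymp p_j\min\{1,(r-\rho)^2\log(1/p_j)\}$.*

*(c) Put $\mathcal I=\mathcal I_{jk}(\rho)$ and $\lambda=\log(e+1/\mathcal I)$. Then $H_{jk}(\rho,r)\gtrsim\sqrt{\mathcal I}\min\{|r-\rho|,1/\lambda\}$. If $|r-\rho|\le1/\lambda$, then $H_{jk}(\rho,r)\asymp\sqrt{\mathcal I}\,|r-\rho|$.*

### 3.2. The estimator

The best table depends on the unknown correlation. For instance, if $X_j$ is binary with a large threshold $a$, a continuous $X_k$ should be split near the latent value $\rho a$. This is approximately its median within the rare class. We use such conditional medians to build a short list of tables.

Let $m=\lfloor n/2\rfloor$. From the first $m$ observations, compute the empirical balances $\hat p_j,\hat p_k$ and
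$$\hat L=\bar\Phi^{-1}\big(\max\{\min(\hat p_j,\hat p_k),\,1/(2m)\}\big).$$
By the empirical $q$-quantile of $N$ values we mean the order statistic of rank $\lceil Nq\rceil$. For an integer $M\ge1$, form a list $\mathcal T_M$ of tables from the same $m$ observations:

1. For every integer $|i|\le M^2$, take both splits of $X_j$ at its empirical $\Phi(i\hat L/M)$-quantile.
2. For each such split and each of its nonempty classes, compute the empirical median of $X_k$ within the class. Pair the split of $X_j$ with both splits of $X_k$ at this median.
3. Repeat with $j$ and $k$ exchanged.

The list has at most $16(2M^2+1)\le48M^2$ members. For each table $T$, let $\hat\pi_T$ be its cell frequencies in the next $m$ observations. Let $\hat a_T,\hat b_T$ be the normal quantiles of the two lower-class frequencies in $\hat\pi_T$.

**Definition 3.1 (Estimator $\hat\Sigma$ of $\Sigma^*$; all cases).** Set $\hat\Sigma_{jj}=1$. For $j\ne k$, let $\hat\Sigma_{jk}$ be the minimizer over $[-1,1]$, nearest to zero, of
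$$\Lambda(r)=\max_{1\le M\le\lceil\log n\rceil}\ \frac1M\ \max_{T\in\mathcal T_M}h\big(\hat\pi_T,\pi_r(\hat a_T,\hat b_T)\big).$$

The estimator uses only ranks and ties, and it evaluates $O(\log^3n)$ tables per pair. As $r$ increases, $\pi_r(a,b)$ moves continuously and monotonically along a line segment. Since $h^2$ is convex in each argument, $\Lambda$ is continuous and quasi-convex.

### 3.3. Threshold estimation

Extreme thresholds cannot be estimated accurately. It suffices, however, to control their effect on the fitted table, and this is possible without any bound on them.

**Lemma 3.3.** *Let $\pi$ and $\pi'$ be two-by-two probability tables whose margins correspond to thresholds $(a,b)$ and $(a',b')$ in $[-\infty,\infty]^2$. For every $r\in\Theta_\delta$,*
$$h\big(\pi_r(a,b),\pi_r(a',b')\big)\le C\,h(\pi,\pi').$$

### 3.4. Concentration results

We retain one assumption from [9].

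**Assumption 3.1.** $\Sigma^*_{jk}\in\Theta_\delta$ for all $j\ne k$.

For $\alpha\in(0,1)$, write
$$\eta_n=\frac{\log(d/\alpha)}{n}.$$

**Theorem 3.4.** *Under Assumption 3.1, there is a constant $C$ depending only on $\delta$ such that, for all $n$, $d$, $\alpha$ and all margins,*
$$P\Big(\max_{j<k}H^2_{jk}\big([\hat\Sigma_{jk}]_\delta,\Sigma^*_{jk}\big)>C\eta_n\Big)\le\alpha .$$

The projection is not needed for the following bounds, so the user need not know $\delta$.

**Corollary 3.5.** *Under Assumption 3.1, with probability at least $1-\alpha$ the following hold for all $j\neq k$ simultaneously.*

*(a) If $p_j,p_k\ge p_0$, then $|\hat\Sigma_{jk}-\Sigma^*_{jk}|\le C(\delta,p_0)\sqrt{\eta_n}$.*

*(b) If $X_k$ is continuous and $p_j\ge C\eta_n$, then*
$$|\hat\Sigma_{jk}-\Sigma^*_{jk}|\le C\sqrt{\frac{\eta_n}{p_j\log(1/p_j)}}.$$

*(c) If $\mathcal I=\mathcal I_{jk}(\Sigma^*_{jk})$ satisfies $\mathcal I\ge C\eta_n\log^2(e+1/\mathcal I)$, then $|\hat\Sigma_{jk}-\Sigma^*_{jk}|\le C\sqrt{\eta_n/\mathcal I}$.*

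Part (a) covers the whole setting of [9], since bounded thresholds imply that the balances are bounded below. It improves the rates of both Theorems 3.2 and 3.3 there, and its constant does not depend on the number of levels.

Parts (b) and (c) allow the balances to tend to zero. Mills' ratio gives two examples for (c). For arbitrary margins,
$$\mathcal I_{jk}(0)\asymp p_jp_k\log(1/p_j)\log(1/p_k).$$
For two binary variables that each equal one with probability $p\le1/2$,
$$\mathcal I_{jk}(\rho)\asymp p^{2/(1+\rho)}\{\log(1/p)\}^{(2+\rho)/(1+\rho)} .$$
Negative correlations between rare conditions are thus much harder to estimate than positive ones.

We turn to the lower bound.

**Theorem 3.6.** *Fix two non-degenerate margins, with associated distance $H$. Let $\rho,\rho'\in\Theta_\delta$ satisfy $H^2(\rho,\rho')\le\min\{1,\eta_n/2\}$. Consider the models in which the pairs $(X_{2i-1},X_{2i})$, $i\le d/2$, are independent, have these margins, and each have latent correlation $\rho$ or $\rho'$. Any remaining variable is independent of them and has a fixed margin.*

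*For every estimator $\tilde\Sigma$, even one that knows the margins, one of these models satisfies*
$$P\Big(\max_{i\le d/2}|\tilde\Sigma_{2i-1,2i}-\Sigma^*_{2i-1,2i}|\ge\tfrac12|\rho-\rho'|\Big)\ge1-\exp\Big\{-\frac{\alpha}{12}\Big(\frac d\alpha\Big)^{0.3}\Big\}.$$
*The same holds with $H$ in place of the absolute difference.*

For fixed $\alpha$, the right-hand side tends to one as $d\to\infty$. To compare the two theorems, put
$$\omega(\eta)=\sup\{|r-\rho|:r\in\Theta_\delta,\ H^2(r,\rho)\le\eta\}.$$
The projected estimator has error at most $\omega(C\eta_n)$. For $\eta_n\le2$, no estimator can guarantee an error below $\omega(\eta_n/2)/2$ over $\rho$ and its hardest alternative. For each pair of margins and each correlation, the bound is therefore optimal up to constant factors in the error and the sample size. By Corollary 3.2(b), the condition $p_j\gtrsim\eta_n$ in Corollary 3.5(b) is also necessary.

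No rank-based estimator satisfies Theorem 3.4 with a constant free of $\delta$. Indeed, take continuous margins, fix $n$ and let $\epsilon\to0$. The laws of the ranks at correlations $1-\epsilon$ and $1-\epsilon^2$ merge in total variation, while $H^2(1-\epsilon,1-\epsilon^2)\to2$.

### 3.5. Estimating the precision matrix

These bounds transfer to the graph by the argument of Cai et al. [2]. Suppose that $\Omega^*=(\Sigma^*)^{-1}$ has columns of $\ell_1$-norm at most $K$, and that $\max_{j,k}|\hat\Sigma_{jk}-\Sigma^*_{jk}|\le\epsilon$. Let $\hat\omega_k$ minimize $\|\omega\|_1$ subject to $\|\hat\Sigma\omega-e_k\|_\infty\le K\epsilon$.

The column $\Omega^*e_k$ is feasible. Hence $\|\hat\omega_k\|_1\le K$ and $\|\Sigma^*\hat\omega_k-e_k\|_\infty\le2K\epsilon$, which gives $\|\hat\omega_k-\Omega^*e_k\|_\infty\le2K^2\epsilon$. Thresholding at this level recovers the graph if the smallest nonzero $|\Omega^*_{jk}|$, say $\theta$, exceeds $4K^2\epsilon$.

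When all balances are at least $p_0$, a sample of size $C(\delta,p_0)K^4\theta^{-2}\log(d/\alpha)$ thus suffices. With the bound of [9], the same argument requires $n$ of order $K^8\theta^{-4}\log^2d$, up to logarithms of $n$.

## 4. Comparison with existing estimators

Let $(U,V)$ be standard bivariate normal with correlation $0<|\rho|<1$. We observe $X=1\{U>a\}$ and a strictly increasing transform $Y$ of $V$. Put $p=\bar\Phi(a)$ and $\hat a=\bar\Phi^{-1}(\bar X)$.

The *Case II* estimator of [9] is
$$\hat\rho^{W}=\frac{\widehat{\operatorname{Cov}}(\hat f(Y),X)}{\widehat{\operatorname{sd}}(\hat f(Y))\,\phi(\hat a)}.$$
Here $\hat f$ is $\Phi^{-1}$ applied to the empirical distribution function of $Y$ clipped to $[\kappa_n,1-\kappa_n]$, with $\kappa_n=1/(4n^{1/4}\sqrt{\pi\log n})$ as in [11].

The estimator $\hat\rho^K$ of [7] solves $\tau(r,\hat a)=\hat\tau$, where
$$\hat\tau=\binom n2^{-1}\sum_{i<i'}(X_i-X_{i'})\operatorname{sign}(Y_i-Y_{i'}),\qquad \tau(r,a)=4\Phi_2(a,0;r/\sqrt2)-2\Phi(a),$$
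and $\Phi_2$ is the bivariate normal distribution function.

**Proposition 4.1.**

*(a) If $a=0$, then $(\hat\rho^W-\rho)/\kappa_n\to2\rho$ in probability.*

*(b) Let $v(p)$ be the asymptotic variance of $\sqrt n(\hat\rho^K-\rho)$ for fixed $p$. As $p\to0$,*
$$v(p)\ge p^{-1-\gamma+o(1)},\qquad\gamma=\frac{2\rho^2(1-\rho^2)}{(2-\rho^2)(3-2\rho^2)}>0 .$$

By (a), no sharper analysis of $\hat\rho^W$ can improve the exponent $1/4$. In (b), $\gamma=1/5$ at $\rho^2=2/3$. In comparison, Corollary 3.5(b) bounds $n$ times the squared error of our estimator at the order $1/(p\log(1/p))$.

## 5. Conclusion

When the latent correlations are bounded away from $\pm1$, one estimator attains the optimal pairwise accuracy for all margins. Not knowing the margins costs only a constant factor in sample size, however rare or numerous the categories are.

The results have three limitations. Our constants are not optimized and grow quickly as $\delta\to0$. The estimator splits the sample, and we have not studied its numerical performance. Finally, the lower bound concerns independent pairs. For a particular $\Sigma^*$, other variables may carry additional information about a pair, and we do not claim that the graph estimator of Section 3.5 is optimal.

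# Supplementary Materials

We fix a pair and write $(X,Y)=(X_j,X_k)$, $(U,V)=(Z_j,Z_k)$ and $H=H_{jk}$. Put $\sigma_r^2=1-r^2$, so that $\sigma_r^2\ge\delta$ on $\Theta_\delta$. Under correlation $r$ we have $V=rU+\sigma_rW$, with $W$ standard normal and independent of $U$. Each statement below also holds with the two coordinates exchanged.

We use Plackett's identity [15], $\partial_r\Phi_2(a,b;r)=\phi_r(a,b)$, and the elementary bounds
$$\bar\Phi(x)\asymp\frac{\phi(x)}{1+x},\qquad \bar\Phi(x+1)\le\frac{\bar\Phi(x)}3\qquad(x\ge0).\tag{S1}$$

## A. Gaussian estimates

Let $r\in\Theta_\delta$ and $x=\max(|a|,|b|)$. Put
$$Q_r(a,b)=a^2+(b-ra)^2/\sigma_r^2,\qquad w_r(a,b)=(1+|a-rb|)(1+|b-ra|).$$
Both are symmetric in $a$ and $b$, and $\phi_r=e^{-Q_r/2}/(2\pi\sigma_r)$. We have
$$x^2\le Q_r(a,b)\le2x^2/\delta,\qquad 1+\delta x\le w_r(a,b)\le(1+|a|)(1+|b-ra|)^2.\tag{S2}$$
Since $J_r=\phi_rw_r$, it follows that
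$$e^{-x^2/\delta}\lesssim J_r(a,b)\lesssim e^{-x^2/4},\tag{S3}$$
$$(1+|a|)\phi(a)\,e^{-(b-ra)^2/(2\delta)}\lesssim J_r(a,b)\lesssim(1+|a|)\phi(a).\tag{S4}$$

Let $S\subset\Theta_\delta$ be the closed interval with endpoints $\rho\ne\rho'$, in either order, and let $\Delta$ be its length. For $E\subset\mathbb R^2$ and $x\geq0$, define
$$\ell(a,b)=\int_S\sqrt{J_r(a,b)}\,dr,\qquad h_E^2=\int_E(\sqrt{\phi_\rho}-\sqrt{\phi_{\rho'}})^2,$$
$$G(x)=\sqrt{(1+x)\phi(x)}\,\min\Big\{\Delta,\frac1{1+x}\Big\}.$$
Call a closed quadrant with corner $(a,b)$ *outward for $r$* if all its points $(a+\xi,b+\zeta)$ satisfy $(a-rb)\xi\ge0$ and $(b-ra)\zeta\ge0$. Every corner has such a quadrant.

**Lemma A.1.**

1. *$h(\pi_\rho(a,b),\pi_{\rho'}(a,b))\asymp\ell(a,b)$.*
2. *If a quadrant $O$ with corner $(a,b)$ is outward for all $r\in S$, then $h_O\lesssim\ell(a,b)$.*
3. *$h_{\{|u|\ge x\}}\lesssim G(x)$ for $x\ge0$.*
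4. *For every $r\in S$, $\;e^{-(b-ra)^2/(2\delta)}G(|a|)\lesssim\ell(a,b)\lesssim G(|a|)$.*
5. *$G(x)\gtrsim e^{(L^2-x^2)/8}G(L)$ for $0\le x\le L$.*
6. *If $|\mu-\rho a|\le7$ and $b'$ lies between $\mu$ and $b$, then $\ell(a,b)\lesssim\ell(a,b')$.*

*Proof.* We begin with a bivariate Mills ratio estimate; compare [17]. We have
$$\frac{\phi_r(a+\xi,b+\zeta)}{\phi_r(a,b)}=\exp\Big\{-\frac{(a-rb)\xi+(b-ra)\zeta}{\sigma_r^2}-\frac{Q_r(\xi,\zeta)}2\Big\}.$$
This ratio is $\gtrsim1$ when $|\xi|\le1/(1+|a-rb|)$ and $|\zeta|\le1/(1+|b-ra|)$. So each of the four quadrants has probability $\gtrsim\phi_r(a,b)/w_r(a,b)$.

On an outward quadrant $O$, the ratio is at most $\exp\{-|a-rb||\xi|-|b-ra||\zeta|-(\xi^2+\zeta^2)/4\}$. Hence
$$\int_O(1+|\xi|+|\zeta|)^4\,\phi_r\lesssim\phi_r(a,b)/w_r(a,b).\tag{S5}$$
In particular, the smallest entry of $\pi_r(a,b)$ is $\asymp\phi_r(a,b)/w_r(a,b)$.

(1) Each entry $\pi^i_r$ of the table is monotone in $r$, with derivative $\pm\phi_r(a,b)$. Therefore
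$$h(\pi_\rho,\pi_{\rho'})\asymp\sum_{i=1}^4\Big|\sqrt{\pi^i_\rho}-\sqrt{\pi^i_{\rho'}}\Big|=\int_S\frac{\phi_r(a,b)}2\sum_{i=1}^4(\pi_r^i)^{-1/2}\,dr\asymp\ell(a,b).$$

(2) The latent score is $s_r(u,v)=\partial_r\log\phi_r(u,v)=(u-rv)(v-ru)/\sigma_r^4+r/\sigma_r^2$, so $|s_r|\lesssim w_r$. Minkowski's inequality gives
$$h_E\le\frac12\int_S\Big(\int_Es_r^2\phi_r\Big)^{1/2}dr.\tag{S6}$$
Since $w_r(a+\xi,b+\zeta)\le w_r(a,b)(1+|\xi|+|\zeta|)^2$, the bound (S5) yields $\int_Os_r^2\phi_r\lesssim J_r(a,b)$. Insert this in (S6).

(3) By (S2),
$$\int_{|u|\ge x}s_r^2\phi_r\lesssim\int_{|u|\ge x}(1+|u|)^2\phi(u)\,du\lesssim(1+x)\phi(x).$$
Combine (S6) with the trivial bound $h^2_{\{|u|\ge x\}}\le4\bar\Phi(x)$ and (S1).

(4) There is a subinterval of $S$ of length $\min\{\Delta,1/(1+|a|)\}$ containing $r$. For $s$ in it, $(b-sa)^2\le2(b-ra)^2+2$. The lower bound follows from (S4).

Next, (S4) gives $\ell(a,b)\lesssim\Delta\sqrt{(1+|a|)\phi(a)}$. Between $\rho$ and $\rho'$, all four entries of the table change by the same absolute amount, which is at most $\bar\Phi(|a|)$. So part 1 gives $\ell(a,b)^2\lesssim\bar\Phi(|a|)$. The two estimates give the upper bound.

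(5) The minimum in the definition of $G$ is nonincreasing in $x$. Moreover, $(1+L)/(1+x)\le1+L-x\le2e^{(L^2-x^2)/4}$.

(6) After reflecting both coordinates if necessary, assume $\mu\le b'\le b$, and put $y=b-b'$. Suppose first that $b'-ra\ge-8$ for all $r\in S$. Then, on $S$,
$$\frac{J_r(a,b)}{J_r(a,b')}\le(1+y)^2\exp\Big\{-\frac{y^2-16y}{2\sigma_r^2}\Big\}\lesssim1 .$$
Otherwise, since $b'-\rho a\ge-7$, some $r\in S$ has $b'-ra=-8$. Part 4 then gives $\ell(a,b')\gtrsim G(|a|)\gtrsim\ell(a,b)$. ∎

## B. Proofs of Theorem 3.1 and Corollary 3.2

By data processing and Lemma A.1(1), it remains to prove $H(\rho,\rho')\lesssim\sup\ell(a,b)$.

The splits at rational values generate the Borel $\sigma$-field. By martingale convergence, $H$ is the limit of the Hellinger distances obtained from finitely many of these splits. We may therefore work with finite nonempty sets $\mathcal A\subset\Gamma_j$ and $\mathcal B\subset\Gamma_k$.

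These sets cut the latent plane into cells $R=A\times B$. A *row* consists of the cells with the same interval $A$, and a *column* of those with the same $B$. Put $\epsilon=\max_{\mathcal A\times\mathcal B}\ell>0$. We shall show that, apart from cells whose contribution is controlled by the others, all cells lie in boundedly many sets $E$ with $h_E\lesssim\epsilon$.

**Step 1: gaps between thresholds.** Let $K$ be a large constant depending on $\delta$. If $G(0)\le K\epsilon$, then $H\le h_{\mathbb R^2}\lesssim\epsilon$ by Lemma A.1(3), and we are done. For $K$ large, (S3) shows that this covers the case where both $\mathcal A$ and $\mathcal B$ meet $[-4,4]$.

Otherwise, choose $L>0$ with $G(L)=K\epsilon$, which is possible because $G$ is continuous and tends to zero. The *outer region* $\{\max(|u|,|v|)\ge L\}$ then has $h_E\lesssim\epsilon$.

Call a threshold *inner* if it lies in $[-L,L]$. For inner $a\in\mathcal A$, any $b\in\mathcal B$ and any $r\in S$, parts 4 and 5 of Lemma A.1 give
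$$\epsilon\ge cK\epsilon\,\exp\Big\{\frac{L^2-a^2}8-\frac{(b-ra)^2}{2\delta}\Big\},$$
where $c$ does not depend on $K$. For $K$ large enough, it follows that
$$(b-ra)^2\ge16+\frac\delta4(L^2-a^2).\tag{S7}$$

**Step 2: removing dominant cells.** Let $P_r$ be the latent law. Put $D=P_\rho-P_{\rho'}$, $\nu=P_\rho+P_{\rho'}$ and $\chi(R)=D(R)^2/\nu(R)$. Then
$$\big(\sqrt{P_\rho(R)}-\sqrt{P_{\rho'}(R)}\big)^2\le\chi(R)\le2\big(\sqrt{P_\rho(R)}-\sqrt{P_{\rho'}(R)}\big)^2\le 2h_R^2 .$$

Call a cell *dominant* if it carries at least $4/5$ of the $\nu$-mass of its row or of its column. Since the margins are fixed, $D$ sums to zero along each row. For a cell $R$ dominant in its row, Cauchy–Schwarz therefore gives $\chi(R)\le\frac14\sum\chi(R')$, where the sum runs over the other cells of the row. The same holds for columns.

Each row or column is dominated by at most one cell. So dominant cells contribute at most half of $\sum_R\chi(R)$, and
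$$H^2\le4h_N^2,\tag{S8}$$
where $N$ is the union of the non-dominant cells.

We need a criterion for dominance. Let $u_0$ be the point of the closure of $A$ nearest to zero. Given $U\in A$, the density of $|U-u_0|$ is a nonincreasing multiple of the half-normal density. Thus $|U-u_0|$ is stochastically smaller than $|W|$, and
$$P_r(|V-ru_0|\ge4\mid U\in A)\le4\bar\Phi(2)<1/5.$$
Consequently, $A\times B$ is dominant if $B\supset(ru_0-4,ru_0+4)$ for both $r=\rho$ and $r=\rho'$.

**Step 3: locating the non-dominant cells.** Consider the point at which the strictly convex function $Q_\rho$ attains its minimum over the closure of a cell $A\times B$. There are three possibilities.

*The point is interior.* It is then the origin. One of $\mathcal A,\mathcal B$ misses $[-4,4]$, so the cell is dominant.

*The point is interior to an edge,* say it is $(a,v)$ with $a\in\mathcal A$. The first-order conditions give $v=\rho a$. Since $\partial_uQ_\rho(a,\rho a)=2a$, they also give $a=u_0$. If $|a|>L$, the cell lies in the outer region. If $|a|\le L$, then (S7) and continuity in $r$ show that $B\supset(ra-4,ra+4)$ for all $r\in S$. The cell is then dominant.

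*The point is a corner $(a,b)$.* The first-order conditions say that the cell lies in a quadrant with this corner that is outward for $\rho$. Suppose by symmetry that $|a|\ge|b|$. If $|a|>L$, then $a-\rho b$ has the sign of $a$, so the quadrant lies in the outer region. Otherwise both thresholds are inner.

For inner $a$ and $b$, (S7) and its symmetric version show that $a-rb$ and $b-ra$ do not vanish on $S$. Hence a single quadrant $O(a,b)$ is outward for all $r\in S$, and $h_{O(a,b)}\lesssim\epsilon$ by Lemma A.1(2).

We conclude that $N$ is covered by the outer region and the quadrants $O(a,b)$ with inner corners.

**Step 4: boundedly many quadrants suffice.** Consider those intervals cut out by $\mathcal B$ that contain $\rho a$ for some inner $a\in\mathcal A$. Choose one such $a$ for each interval. Write the chosen points in increasing order as $a_i=L\sin\theta_i$, with $|\theta_i|\le\pi/2$.

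A point of $\mathcal B$ lies between $\rho a_i$ and $\rho a_{i+1}$. By (S7),
$$\sin\theta_{i+1}-\sin\theta_i\ge\frac{\sqrt\delta}2(\cos\theta_i+\cos\theta_{i+1}).$$
The sum-to-product formulas turn this into $\theta_{i+1}-\theta_i\ge2\arctan(\sqrt\delta/2)$. So there are at most $C$ such intervals, and the set $\mathcal B^*$ of their finite endpoints has at most $2C$ elements.

Now take an inner corner with $|a|\ge|b|$. Let $b'\in\mathcal B^*$ be the endpoint of the interval containing $\rho a$ that lies between $\rho a$ and $b$. Then $|b'|\le|a|$, so $b'$ is inner, and both $a-\rho b'$ and $a-\rho b$ have the sign of $a$. Also, $b'-\rho a$ and $b-\rho a$ have the same sign. It follows that $O(a,b)\subset O(a,b')$.

For fixed $b'$ and a fixed orientation, the quadrants $O(a,b')$ are nested. Thus $4|\mathcal B^*|$ quadrants with inner corners cover all those with $|a|\ge|b|$. The case $|b|\ge|a|$ is symmetric. Hence $h_N^2\lesssim\epsilon^2$, and (S8) proves Theorem 3.1. ∎

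*Proof of Corollary 3.2.* (a) Apply (S3) to the thresholds nearest to zero.

(b) Here $\Gamma_k=\mathbb R$. Lemma A.1(4), with the choice $b=\rho a$, gives $\sup_b\ell(a,b)\asymp G(|a|)$. By Lemma A.1(5), $H\asymp G(x)$ for $x=\bar\Phi^{-1}(p_j)$. Now use (S1) and $(1+x)^2\asymp\log(1/p_j)$.

(c) Put $x=\max(|a|,|b|)$. By (S3), there is a constant $C_1$ such that $x^2>C_1\lambda$ implies $J_s(a,b)\le\mathcal I/2$ for all $s\in\Theta_\delta$. The supremum defining $\mathcal I$ is therefore determined by the tables with $x^2\le C_1\lambda$.

On $\Theta_\delta$, the map $s\mapsto\log J_s(a,b)$ is Lipschitz with constant $C(1+x^2)$. So these tables satisfy $J_s(a,b)\asymp J_\rho(a,b)$ for $|s-\rho|\le1/\lambda$. Both claims follow from Theorem 3.1. ∎

## C. Proof of Lemma 3.3

By the triangle inequality, we may change one threshold at a time. Put $\theta(a)=\arcsin\sqrt{\Phi(a)}$. The Hellinger distance between the first margins of $\pi$ and $\pi'$ equals $2\sin(|\theta(a)-\theta(a')|/2)$, and it is at most $h(\pi,\pi')$. It thus suffices to show that the square root of each entry of $\pi_r(a,b)$ is Lipschitz in $\theta$. By continuity, we may take $a$ finite.

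An entry that is not identically zero has the form $g(a)=\int_A\phi(u)q(u)\,du$. Here $A$ is a half-line with endpoint $a$, and $q(u)=P_r(V\in B\mid U=u)$ for a half-line $B$ or $B=\mathbb R$. Differentiation gives
$$|\partial_\theta\sqrt g|=q(a)\sqrt{\Phi(a)\bar\Phi(a)/g(a)}.$$

Cauchy–Schwarz, applied to the ratio of the conditional densities of $V$, yields
$$q(a)^2\le e^{r^2(u-a)^2/\sigma_r^2}\,q(u).$$
By (S1), both unit intervals adjacent to $a$ have Gaussian measure at least $\frac23\bar\Phi(|a|)$. Integrating over the one contained in $A$ gives $g(a)\ge\frac23e^{-1/\delta}q(a)^2\bar\Phi(|a|)$. Hence $|\partial_\theta\sqrt g|\le C$. ∎

## D. Proofs of Theorem 3.4 and Corollary 3.5

Let $\rho=\Sigma^*_{jk}$, and let $(a_T,b_T)$ denote the true thresholds of a table $T$. We first show that the list contains a nearly optimal table for every alternative at once.

**Lemma D.1.** *Let $t\ge1$ and $M\ge4/\delta$. With probability at least $1-e^{-t}$, for all $\rho'\in\Theta_\delta$,*
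$$H(\rho,\rho')\lesssim\max_{T\in\mathcal T_M}h\big(\pi_\rho(a_T,b_T),\pi_{\rho'}(a_T,b_T)\big)+\sqrt{t/m}.$$

*Proof.* Let $K_0$ be a large absolute constant. Since $H\le\sqrt2$, we may assume $K_0t/m\le\bar\Phi(2)$. Define $z_*\ge2$ by $\bar\Phi(z_*)=K_0t/m$. Let $\mathbb P_m$ be the empirical measure of the first $m$ latent pairs.

**Step 1: a good event.** Define $z_i$ by $\bar\Phi(z_i)=\frac12(4/5)^i$ for $i=0,\dots,i_*$, where $i_*$ is the first index with $z_{i_*}\ge z_*$. By (S1), consecutive points are at most one apart, and
$$P(U>z_i,\ |V-\rho z_i|>6)\le\bar\Phi(z_i)\{1/27+2\bar\Phi(3)\}\le\bar\Phi(z_i)/20.$$

Let $\mathcal E$ be the event that, for all $i\le i_*$,
$$\frac34\le\frac{\mathbb P_m(U>z_i)}{\bar\Phi(z_i)}\le\frac54,\qquad\mathbb P_m(U>z_i,\ |V-\rho z_i|>6)\le\frac{\bar\Phi(z_i)}{10},$$
and that the same holds for $(-U,-V)$, $(V,U)$ and $(-V,-U)$.

By Bernstein's inequality, the conditions with index $i$ fail with probability at most $12\exp\{-c\,m\bar\Phi(z_i)\}$, where $c$ is absolute. We have $m\bar\Phi(z_i)\ge\frac45K_0t(5/4)^{i_*-i}$. Summing over $i$ gives $P(\mathcal E)\ge1-e^{-t}$ for $K_0$ large.

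We work on $\mathcal E$ and discard the null event that a latent observation equals some $\pm z_i$. For $0\le z\le z_*$, comparison with the neighboring grid points gives
$$\tfrac12\bar\Phi(z)\le\mathbb P_m(U>z)\le\mathbb P_m(U\ge z)\le2\bar\Phi(z),\tag{S9}$$
and likewise in the lower tail. We draw three consequences.

(i) *Medians.* Take a split of $X$ with threshold $a\in[-z_*,z_*]$. Consider its upper class if $a\ge0$ and its lower class otherwise. If $z_i\le|a|\le z_{i+1}$, this class has frequency at least $\frac35\bar\Phi(z_i)$. Its members with $|V-\rho a|>7$ have frequency at most $\frac1{10}\bar\Phi(z_i)$. So the class is nonempty, and its median of $V$ is within $7$ of $\rho a$.

(ii) *Quantiles.* By (S9) and (S1),
$$\Phi(y-2)<\mathbb P_m(U\le y)<\Phi(y+2)\qquad(|y|\le z_*).$$
For $|y|<1$, this also uses that both half-lines at zero have frequency at least $1/4$. Hence for $|z|\le z_*-2$, the empirical $\Phi(z)$-quantile of $U$ is within $2$ of $z$.

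(iii) *Scale.* Let $a_0\in\Gamma_j$ and $b_0\in\Gamma_k$ be nearest to zero, and put $L_0=\max(|a_0|,|b_0|)$. Suppose $L_0\le z_*$. Every split of $X$ has a class contained in $\{U\ge|a_0|\}$ or in $\{U\le-|a_0|\}$. So (S9) gives $\hat p_j\le2p_j$. The split with threshold $a_0$ gives $\hat p_j\ge p_j/2$. The same holds for $\hat p_k$, and (S1) yields $|\hat L-L_0|\le1$.

**Step 2: reducing to a bounded range.** Fix $\rho'\ne\rho$ and $(a,b)\in\Gamma_j\times\Gamma_k$, and put $x=\max(|a|,|b|)$. If $x>z_*$, Lemma A.1(4) gives $\ell(a,b)\lesssim\sqrt{\bar\Phi(x)}\lesssim\sqrt{t/m}$.

Assume now that $x\le z_*$, so that $L_0\le z_*$. By Theorem 3.1 and Lemma A.1(1), it suffices to find $T\in\mathcal T_M$ with $\ell(a,b)\lesssim\ell(a_T,b_T)$.

If $x>2L_0/\sqrt\delta$, then (S3) gives $\ell(a,b)\lesssim\ell(a_0,b_0)$, and we replace $(a,b)$ by $(a_0,b_0)$. The list is symmetric in the two variables, so we may assume
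$$|b|\le|a|,\qquad L_0\le|a|\le\min\{2L_0/\sqrt\delta,\,z_*\}.$$

**Step 3: moving the first threshold.** We find a split from item 1 of the construction whose threshold $a'$ satisfies $|a'|\le z_*$ and $\ell(a,b)\lesssim\ell(a',b)$. Note that each empirical quantile of $X$ is the image under $F_j^{-1}\circ\Phi$ of the same quantile of $U$.

Suppose $L_0<8/\delta$. Use the empirical median, which corresponds to $i=0$. By (ii) and (F), one of its splits has $|a'|\le\max(2,|a|)\le z_*$. Both $a'$ and $b$ are bounded in terms of $\delta$, so (S3) gives the claim.

Suppose $L_0\ge8/\delta$. By (iii), $L_0/2\le\hat L\le2L_0$. The grid $\{i\hat L/M:|i|\le M^2\}$ therefore has spacing at most $\delta L_0/2$, and its range contains $[-|a|,|a|]$.

The segment from $\rho b$ to $a$ lies in this range and has length at least $\delta L_0\ge4+\delta L_0/2$. So it contains a grid point $z$ at distance at least $2$ from both ends. In particular, $|z|\le z_*-2$.

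By (ii), the empirical $\Phi(z)$-quantile of $U$ lies between $\rho b$ and $a$. By (F), so does the threshold $a'$ of one of the corresponding splits. Lemma A.1(6), with the coordinates exchanged and $\mu=\rho b$, gives the claim.

**Step 4: moving the second threshold.** By (i), one class of the chosen split has a median $\mu$ of $V$ with $|\mu-\rho a'|\le7$. By (F), item 2 of the construction produces a split of $Y$ whose threshold $b'$ lies between $\mu$ and $b$. Lemma A.1(6) gives $\ell(a',b)\lesssim\ell(a',b')$. The table with thresholds $(a',b')$ belongs to $\mathcal T_M$. ∎

*Proof of Theorem 3.4.* Put $M_0=\lceil4/\delta\rceil$. If $M_0>\lceil\log n\rceil$, then $n$ is bounded in terms of $\delta$, and the claim follows from $H^2\le2$. Assume otherwise, and let $t\ge1$.

Condition on the first $m$ observations. Each $m\hat\pi_T$ is then multinomial with probabilities $\pi_\rho(a_T,b_T)$. The Kullback–Leibler divergence dominates $h^2$. So Chernoff's bound [4] gives
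$$P(|\sqrt{\hat q}-\sqrt q|>y)\le2e^{-my^2}$$
for a cell with probability $q$ and frequency $\hat q$. Take $y=M\sqrt{t/m}$ for the tables in $\mathcal T_M$. Then
$$h\big(\hat\pi_T,\pi_\rho(a_T,b_T)\big)\le2M\sqrt{t/m}\qquad\text{for all }M\text{ and all }T\in\mathcal T_M,\tag{S10}$$
except with probability at most $\sum_{M\ge1}384M^2e^{-M^2t}\le C_0e^{-t}$, where $C_0$ is absolute.

On this event, Lemma 3.3 gives, for all $r\in\Theta_\delta$ and $T\in\mathcal T_M$,
$$h\big(\pi_r(\hat a_T,\hat b_T),\pi_r(a_T,b_T)\big)\lesssim M\sqrt{t/m}.\tag{S11}$$
Hence $\Lambda(\rho)\lesssim\sqrt{t/m}$.

The point $\bar\rho=[\hat\Sigma_{jk}]_\delta$ lies between $\rho$ and a minimizer of $\Lambda$. By quasi-convexity, $\Lambda(\bar\rho)\le\Lambda(\rho)$. Combining this with (S10), (S11) at $r=\bar\rho$, and the triangle inequality, we obtain
$$\max_{T\in\mathcal T_{M_0}}h\big(\pi_\rho(a_T,b_T),\pi_{\bar\rho}(a_T,b_T)\big)\lesssim\sqrt{t/m}.$$

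Lemma D.1 holds for all $\rho'$ simultaneously, so it applies to $\rho'=\bar\rho$. Thus $H^2(\rho,\bar\rho)\lesssim t/n$ with probability at least $1-(C_0+1)e^{-t}$. Take $t=\log\{(C_0+1)d^2/\alpha\}\lesssim\log(d/\alpha)$ and sum over the pairs. ∎

*Proof of Corollary 3.5.* Assumption 3.1 also holds with $\delta/2$. If projection onto $\Theta_{\delta/2}$ changes $\hat\Sigma_{jk}$, the projected value is at least $\delta/2$ away from $\Sigma^*_{jk}$. In all cases, therefore,
$$|\hat\Sigma_{jk}-\Sigma^*_{jk}|\le\frac4\delta\,\big|[\hat\Sigma_{jk}]_{\delta/2}-\Sigma^*_{jk}\big|.$$
Apply Theorem 3.4 and Corollary 3.2 with $\delta/2$. In (b) and (c), the hypothesis rules out that the minimum in Corollary 3.2 equals $1$ or $1/\lambda$, respectively. ∎

## E. Proof of Theorem 3.6

Choose the correlations of the $\lfloor d/2\rfloor\ge d/3$ pairs independently and uniformly from $\{\rho,\rho'\}$. By Le Cam's inequality [18, Lemma 2.3], the Bayes error for a single pair is at least
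$$\tfrac14(1-H^2/2)^{2n}\ge\tfrac14\,4^{-nH^2}\ge\tfrac14(\alpha/d)^{0.7}.$$
Here $H=H(\rho,\rho')$, and we used $1-y/2\ge2^{-y}$ on $[0,1]$ and $\log2<0.7$.

The posterior factorizes over the pairs. So any rule identifies all correlations correctly with probability at most $\exp\{-\frac d{12}(\alpha/d)^{0.7}\}$.

Apply this to the rule that rounds each entry of $\tilde\Sigma$ to the nearer of $\rho$ and $\rho'$, in either of the two metrics. A wrong decision implies an error of at least half the distance between $\rho$ and $\rho'$. ∎

## F. Proof of Proposition 4.1

(a) Let $z=\bar\Phi^{-1}(\kappa_n)$, and let $f_n(v)$ be $v$ clipped to $[-z,z]$. The clipped normal quantile function has derivative at most $C/\max\{\kappa_n,\min(q,1-q)\}$ at $q$. The empirical distribution function has uniform error $O_P(n^{-1/2})=o_P(\kappa_n)$. Since $E\max\{\kappa_n,\bar\Phi(|V|)\}^{-2}\le4/\kappa_n$, we get
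$$\frac1n\sum_i\big(\hat f(Y_i)-f_n(V_i)\big)^2=O_P\Big(\frac1{n\kappa_n}\Big)=o_P(\kappa_n^2).$$
The first two sample moments of $(X,f_n(V))$ have errors $O_P(n^{-1/2})$. Therefore
$$\hat\rho^W=\frac{\operatorname{Cov}(f_n(V),X)}{\operatorname{sd}(f_n(V))\,\phi(0)}+o_P(\kappa_n).$$

Write $f_n(V)=-z+\int_{-z}^z1\{V>v\}\,dv$. Plackett's identity and dominated convergence give
$$\operatorname{Cov}(f_n(V),X)=\phi(0)\int_0^\rho\{1-2\bar\Phi(z/\sigma_r)\}\,dr=\phi(0)\{\rho+o(\kappa_n)\}.$$
Finally,
$$\operatorname{Var}f_n(V)=1-4\int_z^\infty v\bar\Phi(v)\,dv=1-(4+o(1))\kappa_n.$$
Hence $\hat\rho^W=\rho+2\rho\kappa_n+o_P(\kappa_n)$.

(b) By symmetry, take $\rho>0$. Put $k(v)=P(U\le a,V>v)$. By the Hájek projection and the delta method, $\hat\rho^K$ is asymptotically linear. On $\{X=1\}$, its influence function equals $-4k(V)/\partial_r\tau(\rho,a)$ plus a constant. Thus
$$v(p)\ge\frac{16\,p\operatorname{Var}(k(V)\mid U>a)}{\{\partial_r\tau(\rho,a)\}^2},\qquad\partial_r\tau(\rho,a)=2\sqrt2\,\phi_{\rho/\sqrt2}(a,0)\asymp e^{-a^2/(2-\rho^2)}.$$

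Let $\beta=\rho/(3-2\rho^2)\in(0,\rho)$. Since $k$ is decreasing, the conditional variance is at least
$$P(V\le\beta a\mid U>a)\;P(V\ge\beta a+1\mid U>a)\;\{k(\beta a)-k(\beta a+1)\}^2 .$$

We bound the three factors as $a\to\infty$. By (S1), the first is at least
$$\tfrac23\,\Phi\Big(\frac{\beta a-\rho(a+1)}{\sigma_\rho}\Big)=\exp\Big\{-\frac{(\rho-\beta)^2a^2}{2\sigma_\rho^2}+o(a^2)\Big\}.$$
The second tends to one. For large $a$, the third is at least $\frac14P(\beta a<V\le\beta a+1)^2=\exp\{-\beta^2a^2+o(a^2)\}$.

Their product is therefore at least $\exp\{-\rho^2a^2/(3-2\rho^2)+o(a^2)\}$. Since $p=\exp\{-a^2/2+o(a^2)\}$,
$$\liminf_{p\to0}\frac{\log v(p)}{\log(1/p)}\ge-1-\frac{2\rho^2}{3-2\rho^2}+\frac4{2-\rho^2}=1+\gamma .$$
∎
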